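\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{array,booktabs}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}

\begin{document}

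\title{Universality of the Injectivity Threshold\\ for Random ReLU Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A ReLU layer with $n$ inputs and $m$ neurons is injective only if every input activates at least $n$ neurons. For Gaussian weights this happens once $m/n$ passes a threshold, whose predicted value is about $6.698$. Weights in use are often uniform, binary or pruned, and they come with biases. Maillard, Bandeira, Belius, Dokmani\'c and Nakajima left open whether the perceptron ground state behind this threshold depends on the weight distribution, and what follows for injectivity.

We answer this question. For i.i.d.\ symmetric weights $\xi$ of finite variance and arbitrary independent symmetric biases, the least number of active neurons equals its Gaussian value up to $o(n)$. The injectivity threshold is the larger of the Gaussian threshold and $2/(1-p)$, where $p=\max\{\Pp(\xi=0),\Pp(\xi=\xi')\}$ and $\xi'$ is an independent copy. Thus uniform and binary weights have exactly the Gaussian threshold, and random pruning leaves it unchanged up to a critical rate. The Gaussian threshold also holds for rows with dependent entries that satisfy a central limit theorem in every direction. It can fail for skewed i.i.d.\ entries.

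The main difficulty is that injectivity involves inputs with large coordinates, where no central limit theorem holds. We treat these coordinates as random offsets and prove that symmetric offsets never lower the expected ground state of a Gaussian perceptron. The same argument gives universality of the smallest $0$--$1$ training error of a linear classifier on random labels, with no constraint on the classifier.
\end{abstract}

\section{Introduction}

Whether a network layer determines its input is a basic question for generative models and inverse problems \cite{bruna2014,puthawala2022}. A generic linear layer is injective as soon as it has as many outputs as inputs. A ReLU layer needs more, because it erases the value of every inactive neuron, and the inactive set varies with the input. Consider
\[
\Phi(x)=\relu(Wx+b),\qquad W\in\R^{m\times n},\quad b\in\R^m,\qquad m/n\to\alpha .
\]
With designed weights, $m=2n$ neurons suffice \cite{puthawala2022}. With standard Gaussian weights and $b=0$, a larger ratio is needed. Maillard et al.\ \cite{maillard2023} showed that this ratio is governed by the ground state of the spherical perceptron, and they predicted the threshold $6.698$. The recent preprint of Xie \cite{xie2026} treats this Gaussian threshold through a Parisi formula.

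Many layers are not Gaussian. Standard initializations draw uniform weights and biases, quantized networks have binary or ternary weights, and pruning sets many weights to zero. Maillard et al.\ \cite[Sections~1 and~1.3]{maillard2023} expected some of their results to extend to independent centered entries. They also recorded a conjecture, attributed to Gerace et al.\ \cite{gerace2024}, that the ground state is universal in a much wider class of matrices. They left this conjecture and its consequences for injectivity open. We therefore ask: for which weight distributions does a ReLU layer become injective at the Gaussian threshold?

The usual universality arguments compare $\ip wx$ with a Gaussian variable \cite{hulu2023,montanari2022}. For independent entries this requires all coordinates of $x$ to be small. Injectivity concerns every $x$, and the remaining inputs can change the answer. For example, with suitably skewed entries the input $x=e_1$ activates fewer neurons than any input of a Gaussian layer.

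We now state the main result. Let $\pi_{m,n}$ be the probability that the unbiased Gaussian layer is injective, and put
\begin{equation}\label{eq:gaussian-thresholds}
\alpha_-=\sup\{\alpha:\pi_{\lfloor\alpha n\rfloor,n}\to0\},\qquad
\alpha_+=\inf\{\alpha:\pi_{\lfloor\alpha n\rfloor,n}\to1\}.
\end{equation}
A sharp Gaussian threshold means that $\alpha_-=\alpha_+$. We keep both symbols because our proofs use neither this equality nor the numerical value. Suppose that the entries of $W$ are i.i.d.\ copies of a symmetric variable $\xi$ with finite nonzero variance, and that the biases are independent and symmetric. With $\xi'$ an independent copy of $\xi$, let
\begin{equation}\label{eq:p}
p=\max\{\Pp(\xi=0),\ \Pp(\xi=\xi')\}.
\end{equation}
We prove that
\[
\Pp(\Phi\text{ is injective})\longrightarrow
\begin{cases}
1,&\alpha>\max\{\alpha_+,\,2/(1-p)\},\\
0,&\alpha<\max\{\alpha_-,\,2/(1-p)\}.
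\end{cases}
\]

The paper makes three contributions.
\begin{enumerate}[label=(\arabic*),leftmargin=2.2em]
\item \textbf{A comparison inequality for the Gaussian perceptron.}
Symmetric random offsets of any size do not lower the expected minimum number of active neurons. A common shift by a small $\delta$ changes it by at most $2\delta m$ (Theorem~\ref{thm:comparison}). Both statements hold for all $m$ and $n$.

\item \textbf{Universality of the ground state.}
The least number of active neurons equals its Gaussian value up to $o(n)$. This holds for symmetric i.i.d.\ entries of finite variance, and for rows that satisfy a central limit theorem in every direction (Theorem~\ref{thm:count}). The same value gives the smallest training error on random labels (Corollary~\ref{cor:labels}).

\item \textbf{The injectivity threshold and the limits of universality.}
We determine the threshold for both classes in terms of the Gaussian one (Theorem~\ref{thm:threshold}). Large atoms create a second threshold, $2/(1-p)$. Skewed entries, or dependent entries without a central limit theorem, can destroy universality (Examples~\ref{ex:skew} and~\ref{ex:blocks}).
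\end{enumerate}

Earlier injectivity bounds and universality theorems are compared with ours in Subsection~\ref{subsec:comparison}, which also lists the sources of the techniques.

Section~\ref{sec:main} sets up the model and states the theorems. Section~\ref{sec:obstructions} discusses the obstructions and related work, and Section~\ref{sec:conclusions} concludes. All proofs are given in the appendices.

\section{Injectivity of Random ReLU Layers}\label{sec:main}

We begin with the criterion that links injectivity to active neurons, and with the distributions that we study. We then state the Gaussian comparison and the two universality theorems.

We write $\norm\cdot$ for the Euclidean norm, $S^{n-1}$ for the unit sphere, and $[m]=\{1,\ldots,m\}$. The rows of $W$ are $w_1,\ldots,w_m$. The matrix $G\in\R^{m\times n}$ has independent standard Gaussian entries and rows $g_i$. Random signs are independent and uniform on $\{-1,1\}$, and independent of everything else. All limits are taken as $n\to\infty$ with $m/n\to\alpha\in(0,\infty)$. An event holds \emph{with high probability} if its probability tends to one.

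\subsection{Layer model and injectivity criterion}

Define the active set of an input, and its least possible size, by
\[
A(x)=\{i\in[m]:\ip{w_i}x+b_i\ge0\},\qquad
N(W,b)=\min_{x\in\R^n}|A(x)|.
\]
The following criterion is a form of the spanning condition in \cite{bruna2014,puthawala2022}.

\begin{proposition}[Injectivity criterion]\label{prop:criterion}
The layer $\Phi$ is injective if and only if the rows $\{w_i:i\in A(x)\}$ span $\R^n$ for every $x\in\R^n$.
\end{proposition}

A short proof is included in Appendix~\ref{app:threshold}. Almost surely any $n$ rows of $G$ span $\R^n$. Hence $\pi_{m,n}=\Pp\{N(G,0)\ge n\}$. We write
\[
e_{m,n}=\E N(G,0).
\]
This is the expected ground state energy of the spherical perceptron of Gardner and Derrida \cite{gardner1988}. Evaluating the count at one fixed input shows that $e_{m,n}\le m/2$.

We consider the following assumptions.
\begin{enumerate}[leftmargin=2.6em]
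\item[(I)] \emph{Independent entries.} The entries of $W$ are i.i.d.\ copies of a variable $\xi$ with $\E\xi=0$ and $\E\xi^2=1$. The law of $\xi$ does not depend on $n$.
\item[(S)] \emph{Symmetric entries and biases.} Assumption (I) holds and $\xi$ is symmetric. The vector $b$ is independent of $W$, and its law is invariant under sign changes of its coordinates.
\item[(C)] \emph{Central limit theorem in every direction.} The rows of $W$ are i.i.d.\ copies of a vector $w\in\R^n$ with $\E ww^\top=I_n$. For every sequence of unit vectors $u_n$, the variable $\ip w{u_n}$ converges in law to $N(0,1)$. The bias is zero.
\end{enumerate}
Under (S), the bias may be zero. Its law may also depend on $n$ and need not have any moments. Assumption (C) requires neither symmetry nor independence within a row. A matrix with non-Gaussian i.i.d.\ entries never satisfies (C), because of the direction $e_1$.

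\paragraph{The universality problem.}
We ask whether $N(W,b)=e_{m,n}+o(n)$, and whether this count decides injectivity. There are three difficulties. The minimizing input may have large coordinates. The count is a discontinuous function of the weights. Finally, if the weights have atoms, a set of many more than $n$ rows can fail to span $\R^n$.

\subsection{Gaussian comparison and universality}

Conditioning on the weights attached to the large coordinates of $x$ turns their contribution into an offset at each neuron. Our first theorem controls such offsets, and it also lets us smooth the count. For a nonempty finite set $T\subset S^{n-1}$ and $c\in\R^m$, let
\[
N_T(c)=\min_{x\in T}\#\{i:\ip{g_i}x>c_i\}.
\]

\begin{theorem}[Comparison of offsets]\label{thm:comparison}
Let $\kappa\in\R^m$ and $0\le\delta\le1$, and let $\eps_1,\ldots,\eps_m$ be random signs. For every nonempty finite $T\subset S^{n-1}$,
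\begin{align}
\E N_T(\delta+\eps_1\kappa_1,\ldots,\delta+\eps_m\kappa_m)&\ge\E N_T(0)-2\delta m,\label{eq:comp-lower}\\
\E N_T(-\delta,\ldots,-\delta)&\le\E N_T(0)+2\delta m.\label{eq:comp-upper}
\end{align}
Moreover, the infimum of $\E N_T(0)$ over all such $T$ is $e_{m,n}$.
\end{theorem}

Appendix~\ref{app:comparison} contains the proof. The size of $\kappa$ does not enter the bound, so the offsets may have any symmetric laws. This is what allows us to treat all inputs in the next result.

\begin{theorem}[Universality of the ground state]\label{thm:count}
Under either \textup{(S)} or \textup{(C)},
\[
\frac{N(W,b)-e_{m,n}}n\longrightarrow0\qquad\text{in probability}.
\]
Under \textup{(I)} alone, with any bias, $N(W,b)\le e_{m,n}+\eta n$ with high probability for each $\eta>0$.
\end{theorem}

The proof, in Appendix~\ref{app:count}, uses symmetry only through one random sign for each row. In classification with random labels, the labels supply these signs. The features may then be skewed, and they may come from a mixture with different means.

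\begin{corollary}[Training error on random labels]\label{cor:labels}
Let $W$ satisfy \textup{(I)}, and let $\mu_1,\ldots,\mu_m\in\R^n$ be deterministic vectors whose span has dimension $o(n)$. Let the labels $y_1,\ldots,y_m$ be random signs. Then
\[
\frac1n\Bigl(\min_{x\in\R^n,\ t\in\R}\#\bigl\{i:y_i(\ip{w_i+\mu_i}x+t)\le0\bigr\}-e_{m,n}\Bigr)\longrightarrow0
\qquad\text{in probability}.
\]
\end{corollary}

This minimum does not change when an invertible linear map is applied to all features. The corollary therefore covers any nonsingular covariance shared by the mixture components.

We now return to injectivity. Besides the number of active rows, we must control their rank.

\begin{theorem}[Injectivity threshold]\label{thm:threshold}
Let $\alpha_\pm$ be the Gaussian thresholds in \eqref{eq:gaussian-thresholds}.
\begin{enumerate}[label=(\roman*)]
\item Assume \textup{(S)}, and define $p$ by \eqref{eq:p}. With high probability, $\Phi$ is injective if $\alpha>\max\{\alpha_+,2/(1-p)\}$, and it is not injective if $\alpha<\max\{\alpha_-,2/(1-p)\}$.
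\item Assume \textup{(C)}. With high probability, $\Phi$ is injective if $\alpha>\alpha_+$, and it is not injective if $\alpha<\alpha_-$.
\item Assume \textup{(I)}, with any bias. With high probability, $\Phi$ is not injective if $\alpha<\alpha_-$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:threshold} for the proof. By part (iii), no centered i.i.d.\ law of finite variance improves on Gaussian weights, whatever the biases are. Increasing $b$ only enlarges the active sets, and the non-injectivity proof works for every $b$. Part (i) thus also holds for nonnegative biases.

\section{Obstructions to Universality}\label{sec:obstructions}

This section first shows that the symmetry and independence in (S) cannot be dropped. It then explains the second threshold and relates the results to earlier work.

\subsection{Necessity of symmetry and independence}

The bound of \cite[Theorem~1.8]{maillard2023} gives $\alpha_+<8$. In both examples below, injectivity fails throughout the range $8\le\alpha<10$, where the Gaussian layer is injective.

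\begin{example}[Skewed entries]\label{ex:skew}
Let $\xi=3$ with probability $1/10$ and $\xi=-1/3$ otherwise. Then \textup{(I)} holds. For every $\alpha<10$ and any bias, $\Phi$ is not injective with high probability.
\end{example}

\begin{example}[Dependent entries]\label{ex:blocks}
Let $n$ be even and $g\sim N(0,I_{n/2})$. Let each row be distributed as $\sqrt{10}\,(g,0)$ with probability $1/10$, and as $\sqrt{10/9}\,(0,g)$ otherwise. These rows are isotropic, symmetric and subgaussian. For every $\alpha<10$ and any bias, $\Phi$ is not injective with high probability.
\end{example}

Both examples are verified in Appendix~\ref{app:examples}. In the first, $N(W,0)\le m/10+o(n)$ with high probability. Hence the ground state is not universal among independent centered entries, even bounded ones.

\subsection{Atoms and pruned weights}

The number $p$ is the largest probability that a row lies in a fixed hyperplane $u^\perp$. It is attained by $u=e_1$ or by $u=e_1-e_2$. Only about $(1-p)m$ neurons respond to a displacement along such a direction. If this number is below $2n$, some input switches all of them off. This explains the threshold $2/(1-p)$.

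\begin{remark}[Common weight distributions]\label{rem:laws}
An elementary argument gives $\alpha_-\ge4$; see Appendix~\ref{app:examples}. The second threshold is therefore irrelevant whenever $p\le1/2$. This includes all symmetric laws without atoms, where $p=0$, and binary weights, where $p=1/2$.

Now take symmetric weights without atoms and of finite variance, and set each to zero independently with probability $s$. Then $p=s$. Pruning has no effect on the threshold for $s\le1-2/\alpha_-$. For $s\ge1-2/\alpha_+$, the threshold is exactly $2/(1-s)$. With the predicted Gaussian value $6.698$, the change occurs near $s=0.70$.
\end{remark}

\subsection{Comparison of results and related work}\label{subsec:comparison}

\paragraph{Injectivity of Gaussian layers.}
Puthawala et al.\ \cite{puthawala2022} showed that the required ratio $m/n$ lies between two constants. Paleka \cite{paleka2021} and Clum improved the upper bound; see \cite[Theorem~1.3]{maillard2023}. Maillard et al.\ proved the bound $7.65$ and obtained $6.698$ by the replica method. Stojnic \cite{stojnic2024} reached closely matching values through random duality, and Xie \cite{xie2026} approaches the threshold through a Parisi formula. These works concern Gaussian weights. We do not compute the Gaussian threshold. Theorem~\ref{thm:threshold} transfers any bound on it to classes (S) and (C), and identifies the correction due to atoms. Table~\ref{tab:comparison} summarizes the results.

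\begin{table}[htbp]
\centering
\caption{Thresholds in $m/n$ for the injectivity of one random ReLU layer.}
\label{tab:comparison}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.23\linewidth}>{\raggedright\arraybackslash}p{.34\linewidth}>{\raggedright\arraybackslash}p{.36\linewidth}@{}}
\toprule
Work & Weights & Threshold\\
\midrule
Puthawala et al.\ \cite{puthawala2022} & Gaussian & Between about $3.4$ and $10.5$\\
\addlinespace[3pt]
Maillard et al.\ \cite{maillard2023} & Gaussian & At most $7.65$; predicted $6.698$\\
\addlinespace[3pt]
Xie \cite{xie2026} & Gaussian & Parisi formula\\
\addlinespace[3pt]
Theorem~\ref{thm:threshold}(i) & Symmetric i.i.d., finite variance; symmetric biases & Larger of the Gaussian threshold and $2/(1-p)$\\
\addlinespace[3pt]
Theorem~\ref{thm:threshold}(ii) & I.i.d.\ rows with a central limit theorem in every direction & Gaussian threshold\\
\bottomrule
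\end{tabular}
\end{table}

\paragraph{Universality in learning and random geometry.}
Hu and Lu \cite{hulu2023} and Montanari and Saeed \cite{montanari2022} proved Gaussian universality for empirical risk minimization with regular losses. Their comparisons use parameters along which the features are asymptotically Gaussian. Gerace et al.\ \cite{gerace2024} studied this question for random labels and mixture data. Nakajima and Sun \cite{nakajima2023} proved universality for Ising perceptrons, where all coordinates of a candidate vector have the same size. Oymak and Tropp \cite{oymak2018} proved universality for the injectivity of \emph{linear} maps on general sets. They separate the large coordinates of a vector from the rest, and we do the same. For our discontinuous count, the large coordinates leave a non-Gaussian offset of order one, which Theorem~\ref{thm:comparison} removes.

\paragraph{Sources of the techniques.}
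The proof of Theorem~\ref{thm:comparison} rests on a known monotonicity property of the density of a Gaussian maximum. It goes back to Ylvisaker, and Chernozhukov, Chetverikov and Kato \cite{cck2015} used it for anti-concentration. Changing one row at a time and expanding in replicas is standard in the cavity method \cite{talagrand2011}. The rank argument uses the dichotomy between sparse and nonsparse kernel vectors that originates in the work of Koml\'os \cite{komlos1967}. The second threshold extends the counting arguments of Wendel \cite{wendel1962} and Cover \cite{cover1965} to rows that are not in general position. F\"uredi \cite{furedi1986} did this earlier for points of the discrete cube.

\section{Conclusions}\label{sec:conclusions}

For symmetric i.i.d.\ weights of finite variance, the injectivity threshold of a ReLU layer depends on the weight distribution through the single number $p$. Symmetric biases have no effect on it. The least number of active neurons does not depend on $p$ at leading order, and it also gives the smallest training error on random labels. The examples show that matching two moments is not enough for either the ground state or the threshold.

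Three cases lie outside our results. For skewed entries we prove only that the threshold is at least the Gaussian one. We do not treat entries of infinite variance. We also do not determine the threshold of a composition of layers, where a later layer need only be injective on the range of the earlier ones.

\appendix

\section{Proof of the Gaussian comparison}\label{app:comparison}

Adding one row raises the minimum count exactly when that row is active at every minimizer. The probability of this event is the distribution function of a Gaussian maximum. We first record the properties of this function that we need. The density formula is the one used in \cite{cck2015}.

\begin{lemma}[Distribution of a Gaussian maximum]\label{lem:max}
Let $U\subset S^{n-1}$ be finite and nonempty, let $g\sim N(0,I_n)$, and put $F(s)=\Pp\{\max_{x\in U}\ip gx<s\}$. Then
\begin{align}
F(s)+F(-s)&\ge2F(0)&&(s\in\R),\label{eq:F-sym}\\
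F(t)-F(s)&\le2(t-s)&&(s\le t\le1).\label{eq:F-lip}
\end{align}
\end{lemma}

\begin{proof}
Let $\varphi$ be the standard Gaussian density. The maximizer is almost surely unique. For distinct $x,y\in U$, write $\ip gy=\ip xy\ip gx+r_{x,y}$. The family $(r_{x,y})_y$ is independent of $\ip gx$. Splitting according to the maximizer shows that $F$ has density $\varphi R$, where
\[
R(s)=\sum_{x\in U}\Pp\bigl\{r_{x,y}<(1-\ip xy)s\ \text{ for all }y\in U\setminus\{x\}\bigr\}.
\]
Since $1-\ip xy>0$, the function $R$ is nondecreasing. For $s\ge0$ this gives
\[
F(s)-F(0)=\int_0^s\varphi(t)R(t)\,dt\ge\int_0^s\varphi(t)R(-t)\,dt=F(0)-F(-s),
\]
which is \eqref{eq:F-sym}. It also gives $1\ge R(s)\int_s^\infty\varphi$. The density at $s$ is thus at most $\varphi(s)/\int_s^\infty\varphi$. This ratio is increasing in $s$, and its value at $s=1$ is below $1.53$. This proves \eqref{eq:F-lip}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
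Starting from $c=0$, we change the thresholds one at a time. Fix $i$, and condition on all rows and thresholds other than those with index $i$. Let $N'$ be the minimum count over $T$ without row $i$, and let $U\subset T$ be the set of its minimizers. The counts are integers, so
\[
N_T(c)=N'+\one\{\ip{g_i}x>c_i\text{ for all }x\in U\}.
\]
Define $F$ from $U$ as in Lemma~\ref{lem:max}. Since $-g_i$ is standard Gaussian, the indicator has mean $F(-c_i)$. In particular, its mean is $F(0)$ when $c_i=0$.

For \eqref{eq:comp-lower}, we may assume $\kappa_i\ge0$. Averaging over $\eps_i$, the mean for $c_i=\delta+\eps_i\kappa_i$ is
\[
\frac{F(\kappa_i-\delta)+F(\delta-\kappa_i)}2-\frac{F(\delta-\kappa_i)-F(-\delta-\kappa_i)}2\ge F(0)-2\delta .
\]
Here we used \eqref{eq:F-sym} for the first fraction and \eqref{eq:F-lip} for the second, noting that $\delta-\kappa_i\le1$. For \eqref{eq:comp-upper}, the mean is $F(\delta)\le F(0)+2\delta$. Summing the $m$ changes proves both inequalities.

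For finite $T$, almost surely no $\ip{g_i}x$ with $x\in T$ vanishes. Hence $N_T(0)\ge N(G,0)$. The minimum defining $N(G,0)$ is attained on a nonempty open subset of the sphere, because strict negativity is an open condition. Let $T$ increase to a countable dense subset of the sphere. Then $N_T(0)$ decreases to $N(G,0)$ almost surely, and the expectations converge.
\end{proof}

\section{Proof of universality of the ground state}\label{app:count}

Subsection~\ref{app:tools} collects three standard estimates. Subsection~\ref{app:replacement} replaces the rows by Gaussian rows on suitable sets of directions. Subsections~\ref{app:upper} and~\ref{app:lower} prove the upper and lower bounds, and Subsection~\ref{app:assembly} deduces Theorem~\ref{thm:count} and Corollary~\ref{cor:labels}.

In this appendix $C$ denotes a constant that depends only on $\alpha$ and on the law of $\xi$. For $s<t$, let $\phi_{s,t}$ be the function that is $0$ on $(-\infty,s]$, is $1$ on $[t,\infty)$, and is linear in between.

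\subsection{Perturbation, small-ball and counting estimates}\label{app:tools}

\paragraph{Perturbations.}
Under (I) or (C) the rows are independent and isotropic. Symmetrization and contraction \cite[Chapters~4 and~6]{ledoux1991} give, with random signs $\sigma_i$,
\begin{equation}\label{eq:two-one}
\E\sup_{\norm v\le1}\sum_i|\ip{w_i}v|\le m+2\,\E\Bigl\|\sum_i\sigma_iw_i\Bigr\|\le m+2\sqrt{mn}\le Cn .
\end{equation}
For $L\ge1$, let $\mathcal E_L$ be the event that this supremum is at most $Ln$. Then $\Pp(\mathcal E_L)\ge1-C/L$. On $\mathcal E_L$,
\begin{equation}\label{eq:perturb}
\#\{i:|\ip{w_i}v|>\delta\}\le Ln\norm v/\delta\qquad(v\in\R^n,\ \delta>0).
\end{equation}
To prove that an event has high probability, it suffices to show, for each fixed $L$, that it fails on $\mathcal E_L$ with probability $o(1)$. We use this without further comment. We also use that every subset of $S^{n-1}$ contains a $\rho$-net of size at most $(3/\rho)^n$, for $0<\rho\le1$.

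\paragraph{Small balls.}
Write $Q(X,\lambda)=\sup_c\Pp\{|X-c|\le\lambda\}$. For independent $X_j$ and $0<\lambda\le\gamma$, the Kolmogorov--Rogozin inequality \cite{rogozin1961} states that
\[
Q\Bigl(\sum_jX_j,\gamma\Bigr)\le C_0\,\frac\gamma\lambda\Bigl(\sum_j\bigl[1-Q(X_j,\lambda)\bigr]\Bigr)^{-1/2},
\]
with an absolute constant $C_0$. Under (I), there is $a\in(0,1]$ with $Q(\xi,a)<1$. Suppose that $|u_j|\ge r>0$ for at least $k$ coordinates of $u$. Taking $\lambda=ar$ gives
\begin{equation}\label{eq:small-ball}
Q(\ip{w_i}u,\gamma)\le\frac{C\gamma}{r\sqrt k}\qquad(\gamma\ge r).
\end{equation}

\paragraph{Counting.}
Homogeneous halfspaces in $\R^d$ have VC dimension at most $d$. By the Sauer--Shelah lemma, for $H\ge d$ and any $z_1,\ldots,z_H\in\R^d$,
\begin{equation}\label{eq:sauer}
\#\bigl\{(\one\{\ip{z_j}\theta\ge0\})_{j\le H}:\theta\in\R^d\bigr\}\le(eH/d)^d .
\end{equation}
We will also use the bounded differences inequality \cite[Theorem~6.2]{blm2013}. If a function $Z$ of $m$ independent rows changes by at most one when a row is changed, then each of its two tails satisfies
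\begin{equation}\label{eq:mcdiarmid}
\Pp\{\pm(Z-\E Z)\ge\eta n\}\le\exp(-2\eta^2n^2/m).
\end{equation}

\subsection{Replacement by Gaussian rows}\label{app:replacement}

For a constant $K\ge1$, define
\[
D_n(K)=
\begin{cases}
\{v\in S^{n-1}:\norm v_\infty\le K/\sqrt n\}&\text{under (I)},\\
S^{n-1}&\text{under (C)}.
\end{cases}
\]

\begin{lemma}[Row replacement]\label{lem:replace}
Assume \textup{(I)} or \textup{(C)}, and fix $K,B,\Lambda\ge1$. Then
\[
\E\min_{v\in T}\sum_i\phi_i(\ip{w_i}v)-\E\min_{v\in T}\sum_i\phi_i(\ip{g_i}v)=o(n),
\]
uniformly over nonempty $T\subset D_n(K)$ with $|T|\le e^{Bn}$ and over $\Lambda$-Lipschitz functions $\phi_i:\R\to[0,1]$.
\end{lemma}

\begin{proof}
Fix $q\ge1$. We first claim that the bounded Lipschitz distance between the laws of $(\ip{w_1}{v_l})_{l\le q}$ and $(\ip{g_1}{v_l})_{l\le q}$ tends to zero, uniformly over $v_1,\ldots,v_q\in D_n(K)$. By compactness, it suffices to consider a sequence of such tuples whose Gram matrices converge. For fixed $c\in\R^q$, the vectors $z=\sum_lc_lv_l$ have convergent norms. We have
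\[
\E e^{\mathrm i\ip{w_1}z}-e^{-\norm z^2/2}\longrightarrow0 .
\]
Under (C) this is the assumption. Under (I) it follows from $\norm z_\infty\to0$ and $\E e^{\mathrm it\xi}=e^{-t^2/2}+o(t^2)$. By L\'evy's theorem, both laws converge to the same Gaussian law. This proves the claim.

Now fix $\beta\ge1$, and replace each minimum $\min_vH(v)$ by $-\beta^{-1}\log\sum_{v\in T}e^{-\beta H(v)}$. The error is at most $Bn/\beta$. We exchange the rows one at a time. If row $i$ equals $z$, its contribution to this soft minimum is
\[
-\beta^{-1}\log Y(z),\qquad Y(z)=\sum_{v\in T}\nu(v)e^{-\beta\phi_i(\ip zv)}\in[e^{-\beta},1].
\]
Here $\nu$ is the Gibbs probability measure on $T$ defined by the other rows, so it is independent of row $i$. Choose a polynomial that approximates the logarithm to within $1$ on $[e^{-\beta},1]$. Each power $Y(z)^q$ is an average, under $\nu^{\otimes q}$, of the functions $\prod_{l\le q}e^{-\beta\phi_i(\ip z{v_l})}$. These are uniformly bounded and uniformly Lipschitz functions of the $q$ projections. The claim gives $\E Y(w_i)^q-\E Y(g_i)^q=o(1)$, uniformly in $i$, $T$ and the $\phi_j$.

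Each exchange therefore changes the expectation by at most $2/\beta+o(1)$. The total difference is at most $(2Bn+2m)/\beta+o(n)$. Since $\beta$ is arbitrary, the lemma follows.
\end{proof}

\subsection{The upper bound}\label{app:upper}

A Gaussian minimizer can be taken uniform on the sphere. It is then close to $D_n(K)$, where Lemma~\ref{lem:replace} applies.

\begin{proposition}\label{prop:upper}
Assume \textup{(I)} or \textup{(C)}. Let $\eps\in\{-1,1\}^m$ be deterministic or independent of $W$, and let $V_n\subset\R^n$ be a deterministic subspace of codimension $o(n)$. For each $\eta>0$, with high probability there is $x\in V_n$ such that
\[
\#\{i:\eps_i\ip{w_i}x\ge0\}\le e_{m,n}+\eta n .
\]
\end{proposition}

\begin{proof}
It suffices to obtain the error $C\eta n$ for $0<\eta<1/2$. Condition on $\eps$, fix $L\ge1$, and set $\delta=\eta$ and $\rho=\eta\delta/L$.

By Theorem~\ref{thm:comparison}, there is a finite set $T_0$ with $\E N_{T_0}(-2\delta,\ldots,-2\delta)\le e_{m,n}+1+4\delta m$. Take a minimizer in $T_0$, and apply one independent Haar orthogonal matrix to it and to all the rows. This gives a Gaussian matrix $G$ and a vector $x^*$, uniform on $S^{n-1}$, with
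\begin{equation}\label{eq:xstar}
\E\,\#\{i:\ip{g_i}{x^*}>-2\delta\}\le e_{m,n}+1+4\delta m .
\end{equation}
We have $\E\dist(x^*,V_n)^2=o(1)$. Since $\E\sum_j(x_j^*)^4\le3/n$, we also have
\[
\E\sum_j(x^*_j)^2\one\{|x^*_j|>K/(2\sqrt n)\}\le12/K^2 .
\]
If these large coordinates have norm at most $\rho/2$, deleting them and renormalizing gives a point of $D_n(K)$ within $\rho$ of $x^*$. Choose $K$ large in terms of $\rho$. For large $n$, with probability at least $1-\rho$, the vector $x^*$ is then within $\rho$ of the set
\[
\{v\in D_n(K):\dist(v,V_n)\le2\rho\}.
\]
Let $T$ be a $\rho$-net of this set, and put $\phi=\phi_{-2\delta,-\delta}$. For every $v$,
\[
\phi(\ip{g_i}v)\le\one\{\ip{g_i}{x^*}>-2\delta\}+|\ip{g_i}{v-x^*}|/\delta .
\]
Take $v\in T$ within $2\rho$ of $x^*$ when there is one, and bound the sum by $m$ otherwise. By \eqref{eq:two-one} and \eqref{eq:xstar},
\[
\E\min_{v\in T}\sum_i\phi(\ip{g_i}v)\le e_{m,n}+1+4\delta m+\rho m+C\rho n/\delta\le e_{m,n}+C\eta n .
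\]

Apply Lemma~\ref{lem:replace} with $\phi_i(s)=\phi(\eps_is)$. The signs do not affect the Gaussian expectation. By \eqref{eq:mcdiarmid}, with high probability some $v\in T$ satisfies
\[
\#\{i:\eps_i\ip{w_i}v\ge-\delta\}\le e_{m,n}+C\eta n .
\]
Let $x$ be the projection of $v$ onto $V_n$. On $\mathcal E_L$, at most $2Ln\rho/\delta=2\eta n$ rows have $|\ip{w_i}{x-v}|>\delta$. Every other row with $\eps_i\ip{w_i}x\ge0$ is counted in the last display.
\end{proof}

\subsection{The lower bound}\label{app:lower}

We now treat all inputs, including those with large coordinates. The vectors $\beta_i$ below represent biases or mixture means.

\begin{proposition}\label{prop:lower}
Assume \textup{(I)}. Let $\eps_i$ be random signs, and let $\beta_1,\ldots,\beta_m\in\R^\ell$ be deterministic, where $\ell=o(n)$. Put
\[
h_i(x,t)=\eps_i\bigl(\ip{w_i}x+\ip{\beta_i}t\bigr).
\]
For each $\eta>0$, with probability tending to one uniformly in the $\beta_i$,
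\begin{equation}\label{eq:lower}
\#\{i:h_i(x,t)\ge0\}\ge e_{m,n}-\eta n\qquad\text{for all }x\in\R^n,\ t\in\R^\ell .
\end{equation}
\end{proposition}

\begin{proof}
Again it suffices to obtain the error $C\eta n$ for $0<\eta<1/2$. Fix $L\ge1$. Set $\delta=\eta/6$ and $\rho=\eta\delta/L$, and let $M\ge L/\eta$ be a multiple of $\delta$. Next choose a small $\tau>0$, depending on these parameters as specified below. Put $k=\lfloor\tau n\rfloor$ and $d=2k+1$, and take $n$ so large that $\ell\le k$. Finally, choose $\gamma>0$ so small that $C\gamma\sqrt{n/k}\le\eta$ for large $n$, with the constant of \eqref{eq:small-ball}. Set $r=\min\{1,\eta\gamma/L\}$.

\paragraph{Sparse vectors.}
Let $u$ range over vectors with at most $k$ nonzero coordinates, and let $t\in\R^\ell$ and $c\in\R$ be arbitrary. For any realization of the rows, \eqref{eq:sauer} bounds the number of different sets $\{i:h_i(u,t)\ge c\}$ by
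\[
\Pi=\binom nk(em/d)^d\le\exp\{Cn\tau\log(1/\tau)\}.
\]
By symmetrization and the subgaussian maximal inequality, the expected uniform deviation of their sizes from their means is at most $2\sqrt{2m\log(2\Pi)}$. This is below $\eta n/2$ when $\tau$ is small. By \eqref{eq:mcdiarmid}, with high probability,
\begin{equation}\label{eq:sparse}
\#\{i:h_i(u,t)\ge c\}\ge\sum_i\Pp\{h_i(u,t)\ge c\}-\eta n\qquad\text{for all such }u,t,c .
\end{equation}
We work on this event and on $\mathcal E_L$.

Given $(x,t)$, let $J$ index $k$ coordinates of $x$ of largest absolute value. Write $x=u+v$, where $u$ is supported on $J$ and $v$ on its complement. Suppose first that $v=0$. Each $h_i(u,t)$ is symmetric, so \eqref{eq:sparse} with $c=0$ gives a count of at least $m/2-\eta n\ge e_{m,n}-\eta n$.

Now suppose that $v\ne0$. The count is invariant under positive scaling of $(x,t)$, so we may assume that $\min_{j\in J}|x_j|=1/\sqrt n$. Then $\norm v_\infty\le1/\sqrt n$.

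\paragraph{Case one: $\norm v\le r$.}
By \eqref{eq:small-ball} and the choice of $\gamma$, we have $\Pp\{|h_i(u,t)|\le\gamma\}\le\eta$. Symmetry gives $\Pp\{h_i(u,t)\ge\gamma\}\ge(1-\eta)/2$. By \eqref{eq:sparse}, at least $m/2-C\eta n$ rows satisfy $h_i(u,t)\ge\gamma$. By \eqref{eq:perturb}, at most $Lnr/\gamma\le\eta n$ rows have $|\ip{w_i}v|>\gamma$. The count is thus at least $m/2-C\eta n\ge e_{m,n}-C\eta n$.

\paragraph{Case two: $\norm v>r$.}
Rescale $(x,t)$ again so that $\norm v=1$. Then $v$ belongs to $D_n(1/r)$ and vanishes on $J$. Let $T_J$ be a deterministic $\rho$-net of the set of all such unit vectors, and take $v'\in T_J$ with $\norm{v-v'}\le\rho$. Define the offsets and their rounded versions by
\[
c_i=\ip{w_i}u+\ip{\beta_i}t,\qquad
\kappa_i=\max\bigl\{-M,\ \min\{M,\ \delta\lfloor c_i/\delta\rfloor\}\bigr\}.
\]
Call a row regular if $|\ip{w_i}{v-v'}|\le\delta$ and $|\ip{w_i}v|\le M$. By \eqref{eq:perturb}, at most $2\eta n$ rows are not regular. For a regular row,
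\begin{equation}\label{eq:rounding}
\eps_i(\ip{w_i}{v'}+\kappa_i)>2\delta\quad\Longrightarrow\quad h_i(x,t)\ge0 .
\end{equation}
Indeed, if $|c_i|\le M$, the two approximations each cost at most $\delta$. If $\eps_ic_i>M$, the conclusion holds by regularity. If $\eps_ic_i<-M$, then $\eps_i\kappa_i=-M$, so the expression on the left is at most $\delta$.

For any $J$ and any $\kappa\in\R^m$, define
\[
Z_{J,\kappa}=\min_{v'\in T_J}\sum_i\phi_{2\delta,3\delta}\bigl(\eps_i(\ip{w_i}{v'}+\kappa_i)\bigr).
\]
By \eqref{eq:rounding}, the count in \eqref{eq:lower} is at least $Z_{J,\kappa}-2\eta n$. It remains to bound $Z_{J,\kappa}$ from below for all pairs $(J,\kappa)$ that can occur.

\paragraph{Comparison for fixed offsets.}
Let $J$ and $\kappa$ be deterministic. Condition on the signs and apply Lemma~\ref{lem:replace}. This replaces each $w_i$ by $g_i$, with an error $o(n)$ that is uniform in $J$, $\kappa$ and the signs. The rows $\eps_ig_i$ are standard Gaussian and independent of the signs. Also, $\phi_{2\delta,3\delta}(s)\ge\one\{s>3\delta\}$. Theorem~\ref{thm:comparison} now gives
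\[
\E Z_{J,\kappa}\ge\E N_{T_J}(3\delta-\eps_1\kappa_1,\ldots,3\delta-\eps_m\kappa_m)-o(n)\ge e_{m,n}-\eta m-o(n).
\]
By \eqref{eq:mcdiarmid}, for large $n$,
\begin{equation}\label{eq:fixed}
\Pp\{Z_{J,\kappa}<e_{m,n}-\eta m-2\eta n\}\le\exp(-2\eta^2n^2/m).
\end{equation}

\paragraph{Union bound over the offsets.}
Fix $J$, and condition on the columns of $W$ indexed by $J$. For deterministic $\kappa$, the variable $Z_{J,\kappa}$ is independent of these columns. Hence \eqref{eq:fixed} remains valid. The rounded vector $\kappa$ is determined by the indicators
\[
\one\{\ip{w_i}u+\ip{\beta_i}t-s\ge0\},\qquad i\in[m],\quad s\in\delta\mathbb Z\cap[-M,M].
\]
There are $H=m(2M/\delta+1)$ of them, and they depend only on the conditioned columns and on $(u,t)$. By \eqref{eq:sauer}, at most $(eH/d)^d$ vectors $\kappa$ occur. Summing over these vectors and over $J$, the total failure probability is at most
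\[
\binom nk\Bigl(\frac{eH}d\Bigr)^d\exp(-2\eta^2n^2/m).
\]
The product of the first two factors is at most $\exp\{C'n\tau\log(1/\tau)\}$, where $C'$ depends only on $\alpha$, $M$ and $\delta$. These parameters were fixed before $\tau$. The bound therefore tends to zero when $\tau$ is small enough. This completes the second case.
\end{proof}

\subsection{Completion of the proofs}\label{app:assembly}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
If $\ip{w_i}x<0$, then $\ip{w_i}{\lambda x}+b_i<0$ for all large $\lambda$. Hence $N(W,b)\le N(W,0)$ for every $b$. Proposition~\ref{prop:upper}, with $V_n=\R^n$ and all $\eps_i=1$, gives the upper bound under (I) and under (C).

Under (S), the pairs $(w_i,b_i)$ have the same joint law as the pairs $\eps_i(w_i,b_i)$. Condition on $b$, and apply Proposition~\ref{prop:lower} with $\ell=1$, $\beta_i=b_i$ and $t=1$. This gives the lower bound.

Under (C), fix $0<\delta<1/2$ and $L\ge1$, and let $T$ be a $(\delta^2/L)$-net of the sphere. Lemma~\ref{lem:replace} and \eqref{eq:comp-lower}, with $\kappa=0$, give
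\[
\E\min_{v\in T}\sum_i\phi_{\delta,2\delta}(\ip{w_i}v)\ge e_{m,n}-4\delta m-o(n).
\]
By \eqref{eq:mcdiarmid}, with high probability every $v\in T$ has at least $e_{m,n}-C\delta n$ rows with $\ip{w_i}v>\delta$. On $\mathcal E_L$, moving from $v$ to a unit vector within $\delta^2/L$ makes at most $\delta n$ of these rows inactive. Since $\delta$ is arbitrary, the lower bound follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:labels}]
Put $\eps_i=-y_i$. For the upper bound, take $t=0$ and apply Proposition~\ref{prop:upper} to the orthogonal complement of the $\mu_i$. For the lower bound, let $\beta_i$ consist of the coordinates of $\mu_i$ in an orthonormal basis of their span, followed by a $1$. For each $(x,t)$ there is $t'$ with $\ip{\mu_i}x+t=\ip{\beta_i}{t'}$ for all $i$. Proposition~\ref{prop:lower} applies.
\end{proof}

\section{Proofs of the injectivity threshold and the obstructions}\label{app:threshold}

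Subsection~\ref{app:criterion} proves the criterion and relates $e_{m,n}$ to $\alpha_\pm$. Subsection~\ref{app:span} shows that the active rows span $\R^n$ above both thresholds. Subsection~\ref{app:atoms} treats the range below $2/(1-p)$ and completes the proof of Theorem~\ref{thm:threshold}. Subsection~\ref{app:examples} verifies the examples.

\subsection{The criterion and the Gaussian thresholds}\label{app:criterion}

\begin{proof}[Proof of Proposition~\ref{prop:criterion}]
Suppose that $u\ne0$ is orthogonal to all rows in $A(x)$. The other rows have negative preactivations, so $\Phi(x+tu)=\Phi(x)$ for small $t$.

Conversely, suppose that $\Phi(y)=\Phi(z)$ with $y\ne z$, and let $x=(y+z)/2$. If $\ip{w_i}{y-z}\ne0$, neuron $i$ has two different preactivations with the same output. Both are nonpositive, and their average is negative. Hence $i\notin A(x)$. All rows in $A(x)$ are therefore orthogonal to $y-z$.
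\end{proof}

\begin{lemma}\label{lem:gap}
If $\alpha>\alpha_+$, then $\liminf e_{m,n}/n>1$. If $\alpha<\alpha_-$, then $\limsup e_{m,n}/n<1$.
\end{lemma}

\begin{proof}
The probability $\pi_{m,n}$ is nondecreasing in $m$. Also, $N(G,0)$ cannot increase when columns are added to $G$.

If $\alpha>\alpha'>\alpha_+$, put $n'=\lfloor m/\alpha'\rfloor$. Then $n'/n\to\alpha/\alpha'>1$ and $\pi_{m,n'}\to1$. Hence $e_{m,n}\ge e_{m,n'}\ge n'\pi_{m,n'}=n'-o(n)$.

If $\alpha<\alpha'<\alpha_-$, put $n'=\lceil m/\alpha'\rceil$. Then $n'/n\to\alpha/\alpha'<1$ and $\pi_{m,n'}\to0$. Hence $e_{m,n}\le e_{m,n'}\le n'+m\pi_{m,n'}=n'+o(n)$.
\end{proof}

\subsection{Rank of the active rows}\label{app:span}

Under (I), we have $p<1$ and
\begin{equation}\label{eq:hyperplane}
\Pp\{\ip{w_i}u=0\}\le p\qquad(u\ne0).
\end{equation}
This is clear if $u$ has one nonzero coordinate. Otherwise, condition on all entries except two at which $u$ is nonzero. The remaining equation has probability $\sum_s\Pp(\xi=s)\Pp(\xi=f(s))$, where $f$ is an affine bijection. By Cauchy--Schwarz, this is at most $\sum_s\Pp(\xi=s)^2=\Pp(\xi=\xi')$.

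\begin{lemma}[Large active sets span]\label{lem:span}
Assume \textup{(C)}, or assume \textup{(S)} and $\alpha(1-p)>2$. Fix $\eta>0$. With high probability, the rows in $A(x)$ span $\R^n$ for every $x$ with $|A(x)|\ge(1+\eta)n$.
\end{lemma}

\begin{proof}
For each $S\subset[m]$ with $|S|<n$, choose a unit vector $u_S$ orthogonal to the rows in $S$, as a measurable function of those rows. Suppose that $|A(x)|\ge(1+\eta)n$ and that these rows do not span. Let $S\subset A(x)$ index a basis of their span. Then all rows in $A(x)$ are orthogonal to $u_S$. In particular, so are at least $\eta n$ rows outside $S$.

Choose $\theta>0$ so small that $4^m\theta^{\eta n}\to0$. Call a deterministic vector $u$ spread if $\Pp\{\ip{w_1}u=0\}\le\theta$. For fixed $S$, the rows outside $S$ are independent of $u_S$. Take a union bound over $S$ and over the set of further rows. With probability at least $1-4^m\theta^{\eta n}$, no spread $u_S$ is orthogonal to $\eta n$ further rows. Under (C), all unit vectors are spread for large $n$, and the proof is complete.

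Assume (S). By \eqref{eq:small-ball}, there is a constant $k$ such that every vector with more than $k$ nonzero coordinates is spread. It remains to exclude that the rows in some $A(x)$ are all orthogonal to a nonzero vector supported on a set $J$ of size $k$.

We may replace each pair $(w_i,b_i)$ by $\eps_i(w_i,b_i)$, with random signs $\eps_i$. This does not change the law of the layer or any orthogonality relation. For $|J|=k$ and $S'\subset[m]$ with $|S'|<k$, choose a unit vector $u_{J,S'}$ supported on $J$ and orthogonal to the $w_i$ with $i\in S'$, as a measurable function of these $w_i$. Let
\[
I_{J,S'}=\{i:\ip{w_i}{u_{J,S'}}\ne0\}.
\]
In the remaining case, the restrictions to $J$ of the active rows do not span $\R^J$. Let $S'$ index a basis of their span. Then $A(x)$ is disjoint from $I_{J,S'}$, that is,
\begin{equation}\label{eq:all-off}
\eps_i(\ip{w_i}x+b_i)<0\qquad\text{for all }i\in I_{J,S'}.
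\end{equation}

There are only polynomially many pairs $(J,S')$. By \eqref{eq:hyperplane}, Hoeffding's inequality and $\alpha(1-p)>2$, there is $\zeta>0$ such that, with high probability, all the sets $I_{J,S'}$ have size at least $(2+\zeta)n$. Condition on $W$ and $b$, and consider such a set, of size $q$. Any $q$ affine functions on $\R^n$ realize at most $\sum_{j\le n}\binom qj$ strict sign patterns. Over the random signs, \eqref{eq:all-off} thus has a solution with probability at most
\[
2^{-q}\sum_{j\le n}\binom qj .
\]
This is exponentially small in $n$, because $q\ge(2+\zeta)n$. A union bound completes the proof.
\end{proof}

\subsection{The obstruction caused by atoms}\label{app:atoms}

Rows with atoms need not be in general position, so we prove the required form of the Wendel--Cover theorem directly.

\begin{lemma}\label{lem:cover}
Let $z_1,\ldots,z_q\in\R^d$ have i.i.d.\ entries with a fixed symmetric, nonconstant law. Fix $\zeta>0$. Uniformly over $q\le(2-4\zeta)d$, with probability tending to one as $d\to\infty$, there is $x\in\R^d$ with $\ip{z_i}x<0$ for all $i$.
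\end{lemma}

\begin{proof}
Let $R$ be the number of strict sign patterns of $(\ip{z_i}x)_{i\le q}$. By symmetry, the probability in question is $2^{-q}\E R$. If no $z_i$ vanishes, $R$ is the number of open cells of the arrangement of hyperplanes $z_i^\perp$.

A flat of an arrangement is an intersection of some of its hyperplanes, including the whole space. The number of cells is at least the number of flats. We check this by induction on the number of hyperplanes. Both numbers are $1$ for the empty arrangement. Adding a new hyperplane creates one new cell for each cell of the arrangement induced on it. Every new flat is a flat of that induced arrangement. This proves the inequality.

Call $S\subset[q]$ closed if no $z_j$ with $j\notin S$ lies in the span of $\{z_i:i\in S\}$. Different closed sets give different flats. Let $S$ be a uniformly random subset of $[q]$, independent of the $z_i$. Then
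\[
2^{-q}\E R\ge\Pp\{S\text{ is closed}\}-\Pp\{z_i=0\text{ for some }i\}.
\]
Let $a<1$ be the largest mass of an atom of the entry law. In a subspace of codimension $c$, some $c$ coordinates are determined by the others. Hence $z_j$ lies in a fixed such subspace with probability at most $a^c$, an observation due to Odlyzko \cite{odlyzko1988}. By Hoeffding's inequality, $|S|\le(1-\zeta)d$ with probability $1-o(1)$. The right side is therefore at least $1-o(1)-qa^{\zeta d}-qa^d$, which tends to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Suppose that $\alpha<\alpha_-$, and assume (I) or (C). By Lemma~\ref{lem:gap} and Theorem~\ref{thm:count}, $N(W,b)<n$ with high probability. Proposition~\ref{prop:criterion} shows that $\Phi$ is not injective. This proves (iii) and the corresponding parts of (i) and (ii).

Suppose that $\alpha>\alpha_+$, and assume (S) or (C). The same two results give $\eta>0$ such that $N(W,b)\ge(1+\eta)n$ with high probability. Lemma~\ref{lem:span} and Proposition~\ref{prop:criterion} now prove the injectivity claims in (i) and (ii).

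Finally, assume (S) and $\alpha(1-p)<2$. Choose $u\in\{e_1,e_1-e_2\}$ with $\Pp\{\ip{w_i}u=0\}=p$, and let $I=\{i:\ip{w_i}u\ne0\}$. This set depends only on the first two columns of $W$. For some $\zeta>0$, its size is at most $(2-4\zeta)(n-2)$ with high probability. Condition on those columns, and apply Lemma~\ref{lem:cover} to the other $n-2$ entries of the rows in $I$. With high probability there is $x$ with $\ip{w_i}x<0$ for all $i\in I$. For large $\lambda$, the set $A(\lambda x)$ is disjoint from $I$, whatever the bias is. All its rows are orthogonal to $u$, so $\Phi$ is not injective.
\end{proof}

\subsection{Verification of the examples}\label{app:examples}

\begin{proof}[Proof of Example~\ref{ex:skew}]
The mean is $3/10-3/10=0$, and the variance is $9/10+1/10=1$. For large $\lambda$, the set $A(\lambda e_1)$ consists of the rows whose first entry is $3$. Its size divided by $n$ tends to $\alpha/10<1$ in probability. Proposition~\ref{prop:criterion} applies.
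\end{proof}

\begin{proof}[Proof of Example~\ref{ex:blocks}]
The number of rows supported on the first block, divided by the dimension $n/2$ of that block, tends to $\alpha/5<2$ in probability. By Lemma~\ref{lem:cover}, with high probability some $x$ has a negative inner product with all these rows. For large $\lambda$, every row in $A(\lambda x)$ vanishes on the first block. These rows do not span $\R^n$.
\end{proof}

\begin{proof}[Proof of the bound $\alpha_-\ge4$ in Remark~\ref{rem:laws}]
Let $2<\alpha<4$ and $0<\zeta<4-\alpha$. By Lemma~\ref{lem:cover}, with high probability some unit vector $x$ has a negative inner product with each of the first $\lfloor(2-\zeta)n\rfloor$ rows of $G$. Choose $x$ as a function of these rows. Each remaining row is then active independently with probability $1/2$. Hence $|A(x)|/n$ tends to $(\alpha-2+\zeta)/2<1$ in probability, and $\pi_{m,n}\to0$.
\end{proof}

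\end{document}
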